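\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tl}{\widetilde{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Error bounds without a condition number for the penalty method\\ in PDE-constrained inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalty method of van Leeuwen and Herrmann replaces the PDE constraint of an inverse problem by a quadratic penalty with weight $\lambda$. Their main theorem bounds the distance from the final iterate to a stationary point of the Lagrangian by a multiple of $\epsilon+\lambda^{-1}$, where $\epsilon$ is the stopping tolerance. The multiple is the condition number of the Gauss-Newton Hessian, which is huge or infinite for ill-posed problems. We show that it can be removed when distances are measured between predicted data. For almost all data the rate $\epsilon+\lambda^{-1}$ holds at every stationary point, with no assumption on rank or curvature. Averaged over the noise, the constant is bounded in terms of the dimensions and the polynomial degree of the discretization alone. For global minimizers we also give an explicit bound that needs no smoothness: the mean error is at most $3\eta(n/\tl)^{1/2}$, for $n$ data, noise level $\eta$ and scaled penalty parameter $\tl\geq1$. For $\tl\geq n$ this is sharp up to an absolute constant. In the nondegenerate case we replace the condition number in the $\lambda^{-1}$ term by half its square root.
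\end{abstract}

\section{Introduction}
Many imaging problems in seismology, medicine and material testing ask for the coefficients of a partial differential equation (PDE) when only a few samples of its solutions are known. If the PDE is linear, discretization leads to
\begin{equation}\label{eq:constr}
\min_{m\in\cC,\,u}\ \tfrac12\|Pu-d\|^2\quad\text{s.t.}\quad A(m)u=q .
\end{equation}
The parameter $m$ ranges over a compact box $\cC\subset\R^M$ of admissible values, on which $A(m)\in\R^{N\times N}$ is invertible. The vector $q$ is the source, $P\neq0$ samples the state $u$, and $d\in\R^n$ holds the data. We stack all experiments and split complex quantities into real and imaginary parts, so $K$ time-harmonic experiments with $L$ receivers give $n=2KL$. Norms are Euclidean for vectors and spectral for matrices.

\subsection{Reduced and penalty methods}
Solving the PDE for $u$ gives the forward map and the \emph{reduced} objective,
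\[
F(m)=PA(m)^{-1}q,\qquad \phi(m)=\tfrac12\|F(m)-d\|^2 .
\]
The stationary points of $\phi$ correspond to those of the Lagrangian of \eqref{eq:constr}. Van Leeuwen and Herrmann \cite{vLH13,vLH} proposed to minimize instead
\begin{equation}\label{eq:pen}
\phi_\lambda(m)=\min_u\ \tfrac12\|Pu-d\|^2+\tfrac\lambda2\|A(m)u-q\|^2 .
\end{equation}
Suppose that their algorithm stops at a point $m$ with $\|\nabla\phi_\lambda(m)\|\leq\epsilon$. They show that the gradient of the Lagrangian then has norm at most $\epsilon+O(\lambda^{-1})$, and they deduce the estimate
\begin{equation}\label{eq:old}
\|m-m^*\|\leq\kappa(H)\big(\widetilde\epsilon+\widetilde\eta/\tl\big)
\end{equation}
for the distance to a stationary point $m^*$ \cite[Theorems 4.2 and 4.3]{vLH}. Here $J=F'(m^*)$, $H=J^TJ$, $\kappa$ is the condition number, $\widetilde\epsilon=\epsilon/\|H\|$, $\widetilde\eta=\|F(m)-d\|/\|J\|$ and $\tl=\lambda/\|PA^{-1}\|^2$. The derivation linearizes at $m^*$ and drops terms of second order, so \eqref{eq:old} is a local statement for small residuals.

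\subsection{Motivation}
The estimate \eqref{eq:old} is empty if $H$ is singular, as it always is when $M>n$. For an ill-posed problem it also deteriorates as the grid is refined. It is argued informally in \cite{vLH} that a finite $\lambda$ should suffice nevertheless, because only the part of $m$ that the data resolve is of interest. Our aim is a theorem to this effect.

Two changes to \eqref{eq:old} are forced on us by the examples in section \ref{sec:scalar}. First, $\|m-m^*\|$ can decay like an arbitrarily small power of $\lambda^{-1}$, even for an open set of data. We therefore estimate $\|F(m)-F(m^*)\|$, the part of the error that the experiment can see. Second, this quantity too can decay slowly for exceptional data. We therefore let $d$ range over a ball that represents the noise. No further assumption on the conditioning turns out to be needed.

\subsection{Contributions and outline}
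For this summary, let $d$ be uniformly distributed in the ball of radius $\eta$ around exact data, and let $\Delta$ be the diameter of $\cC$. Our main result (Theorems \ref{thm:matched} and \ref{thm:main}) is the estimate
\begin{equation}\label{eq:new}
\|F(m)-F(m^*)\|\leq\Lambda(d)\Big(\frac{\Delta\,\epsilon}{\eta}+\frac{\eta}{\tl}\Big),
\qquad \E\Lambda\leq C(M,N,n,p),
\end{equation}
for any $A(m)$ that is polynomial of degree at most $p$. The constant $C$ does not depend on the entries of $A$, $P$ or $q$, and hence not on the conditioning. The estimate covers all final iterates that fit the data to the level $\eta$, once $\epsilon$ and $\lambda^{-1}$ are small. For global minimizers, and for local minimizers that are not too shallow, it holds for every $\lambda$.

Three further results complete the picture.
\begin{itemize}
\item For global minimizers, the mean error is at most $3\eta(n/\tl)^{1/2}$, for any continuous parametrization of any dimension (Theorem \ref{thm:explicit}). For a class of diffusion problems and for Tikhonov-regularized problems we get the rate $\tl^{-1}$ with an explicit constant.
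\item The factor $(n/\tl)^{1/2}$ cannot be improved (Theorem \ref{thm:lower}). In the worst case it is thus the number of data that dictates the size of $\tl$.
\item In the setting of \eqref{eq:old}, the factor $\kappa(H)$ in front of $\widetilde\eta/\tl$ can be lowered to $\frac12\kappa(H)^{1/2}$, to leading order and without any averaging (Theorem \ref{thm:local}).
\end{itemize}

Section \ref{sec:earlier} reviews earlier estimates and section \ref{sec:setting} fixes the setting. The error bounds are proved in section \ref{sec:bounds}, and section \ref{sec:algorithm} draws consequences for the choice of $\lambda$. Section \ref{sec:cases} contains an application and the examples that show sharpness. Limitations are discussed in section \ref{sec:discussion}, and section \ref{sec:conclusions} concludes.

\section{Earlier error estimates}\label{sec:earlier}
The literature on quadratic penalties is large, and we mention only what is closest to our results. The rate $O(\lambda^{-1})$ near a solution that satisfies second-order sufficient conditions is classical \cite{FM,Polyak}. More generally, a quadratic growth condition turns a perturbation of the objective into a bound on the displacement of the minimizer \cite[section 4.4]{BS}. Recent error bounds for variable projection likewise rest on local strong convexity \cite{MFP}. The constants in all these results blow up as the problem degenerates.

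For the objective \eqref{eq:pen}, Aravkin, Drusvyatskiy and van Leeuwen \cite{ADL} bound the PDE residual for every $\lambda$ and show that the Hessian stays bounded as $\lambda\to\infty$. Goyens and Grapiglia \cite{GG} estimate the work that quadratic penalty methods need to reach an approximate KKT point. These results control residuals of the optimality conditions and not distances. Kaltenbacher \cite{Kal} and Wang \cite{Wang} study penalized formulations as estimators of the true coefficient. They let the noise vanish or the sample grow, whereas we compare two reconstructions from the same noisy data.

The closest result without a nondegeneracy hypothesis is that of Drusvyatskiy, Ioffe and Lewis \cite{DIL}. They show that semialgebraic problems become nondegenerate under generic perturbations that include a linear tilt in \emph{all} variables. Noise in $d$ is a smaller class of perturbations, and stationary points can stay degenerate under it. To our knowledge, neither the rate in \eqref{eq:new} for such points nor the uniformity of its constant was known.

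We borrow several ideas. Averaging over a small perturbation of the input is the principle of smoothed analysis \cite{ST}. The weighted form of $\phi_\lambda$ in Lemma \ref{lem:weighted} is due to van Leeuwen \cite{vL19}; see also \cite{Symes,vLY}. Lemma \ref{lem:variation} is a standard variation bound from tame geometry \cite{YC}. The proof of Lemma \ref{lem:growth} is a measure estimate of Alexandrov--Bakelman--Pucci type, as in \cite{Savin}, and the lemma is a continuous analogue of the winner-gap estimate of \cite{BV}. The key step in Theorem \ref{thm:local} parallels the comparison of ordinary and weighted least squares in \cite{Hab}.

\section{The penalty objective as a weighted misfit}\label{sec:setting}
We write
\[
S(m)=PA(m)^{-1},\quad s=\max_{m\in\cC}\|S(m)\|,\quad
\Sigma(m)=s^{-2}S(m)S(m)^T,\quad \tl=\lambda/s^2,\quad \mu=1/\tl .
\]
Thus $0\preceq\Sigma\preceq I$. We also put
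\[
r=d-F(m),\qquad W=(I+\mu\Sigma(m))^{-1},\qquad e=Wr,\qquad f(m,\mu,d)=\tfrac12r^TWr .
\]

\begin{lemma}\label{lem:weighted}
We have $\phi_\lambda(m)=f(m,\mu,d)$ and $\phi(m)=f(m,0,d)$. Moreover,
\begin{gather}
\phi_\lambda\leq\phi\leq(1+\mu)\phi_\lambda,\label{eq:sandwich}\\
\nabla_df=e,\qquad -f\leq\partial_\mu f\leq0,\qquad \|r-e\|\leq\mu\sqrt{2f}.\label{eq:deriv}
\end{gather}
\end{lemma}

\begin{proof}
With $w=A(m)u-q$, the function minimized in \eqref{eq:pen} is $\frac12\|r-Sw\|^2+\frac\lambda2\|w\|^2$. Its minimizer is $w=\lambda^{-1}S^Te$, for which $r-Sw=e$. The minimum is $\frac12e^T(I+\mu\Sigma)e=f$. The bounds \eqref{eq:sandwich} follow from $(1+\mu)^{-1}I\preceq W\preceq I$. For \eqref{eq:deriv}, note that $\partial_\mu f=-\frac12e^T\Sigma e$, $r-e=\mu\Sigma e$ and $\|e\|^2\leq2f$.
\end{proof}

A point $m\in\cC$ is \emph{$\epsilon$-stationary} for a function $\psi$ if
\begin{equation}\label{eq:stat}
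\ip{\nabla\psi(m)}{m'-m}\geq-\epsilon\|m'-m\|\qquad\text{for all }m'\in\cC,
\end{equation}
and \emph{stationary} if this holds with $\epsilon=0$. For $\psi=\phi_\lambda$ and $m$ in the interior of $\cC$, this is the stopping test of \cite[Algorithm 3]{vLH}.

Throughout, $\cB\subset\R^n$ is a closed ball of radius $\rho>0$ with arbitrary centre. The symbols $\E$ and $\PP$ refer to the uniform distribution of $d$ on $\cB$. We fix a misfit level $\eta\geq\rho$. A \emph{final iterate} is an $\epsilon$-stationary point of $\phi_\lambda$ with $\phi_\lambda(m)\leq\frac12\eta^2$; the inequality holds in particular if $\|F(m)-d\|\leq\eta$. The \emph{standard case} is that $\cB$ is centred at a point of $F(\cC)$ and $\eta=\rho$. A larger $\eta$ allows for modelling errors and for stationary points that fit the data poorly.

\section{Error bounds}\label{sec:bounds}

\subsection{Stationary points}\label{sec:stationary}
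In this subsection the entries of $A(m)$ are polynomials of degree at most $p$, and $\cC$ has diameter $\Delta>0$. The discretizations in \cite{vLH} have $p=1$ for resistivity and, in terms of the slowness, $p=2$ for acoustics.

A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. We need four known facts. The first three can be found in \cite[chapters 2, 3, 6 and 7]{vdD}.
\begin{enumerate}
\item[(S1)] Sets defined from semialgebraic sets by logical operations and real quantifiers are semialgebraic. A semialgebraic set has finitely many connected components, and these are path connected.
\item[(S2)] If $X\subset\R^k\times\R^j$ is semialgebraic, some semialgebraic map defined on the projection of $X$ to $\R^k$ has its graph in $X$.
\item[(S3)] A semialgebraic map on $\R^k$ is $C^1$ outside a closed null set. If $g:\R^k\times\R\to\R$ is semialgebraic, there is an integer $B$ such that for every $a$ the function $g(a,\cdot)$ is $C^1$ and monotone on each of at most $B$ open intervals that cover all but finitely many points of $\R$.
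\item[(S4)] Every stationary point $\bar m$ of $\phi$ has a neighbourhood, and constants $c>0$ and $\beta>1$, such that each $\gamma$-stationary point $m$ of $\phi$ in the neighbourhood satisfies $|\phi(m)-\phi(\bar m)|\leq c\gamma^\beta$.
\end{enumerate}
Fact (S4) is the {\L}ojasiewicz inequality \cite[Theorem 3.1]{BDL} for the sum of $\phi$ and the indicator function of $\cC$.

\begin{lemma}\label{lem:variation}
Let $g:\R^k\times\R^n\to\R^j$ be semialgebraic. There is a constant $C_g$ such that for every $a\in\R^k$ and every ball $\cB$ of radius $\rho$,
\[
\E\,\|\partial_dg(a,d)\|\leq C_g\,\rho^{-1}\sup_{d\in\cB}\|g(a,d)\|,
\]
where $\partial_dg$ is the classical derivative, defined almost everywhere.
\end{lemma}

\begin{proof}
We may take $j=1$. Apply (S3) with $d_i$ as the variable and everything else as parameters. The integral of $|\partial g/\partial d_i|$ over any chord of $\cB$ parallel to the $i$th axis is then at most $2B\sup_{\cB}|g(a,\cdot)|$. Integrate over the chords, divide by the volume of $\cB$ and sum over $i$.
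\end{proof}

The idea of the next theorem is as follows. By \eqref{eq:deriv}, the residual at a stationary point is the derivative of the stationary value with respect to the data. By Lemma \ref{lem:variation}, two semialgebraic functions that are close have derivatives that are close on average. Stationary points with similar values must therefore predict similar data. No Hessian is inverted in this argument.

\begin{theorem}\label{thm:matched}
There is a constant $C=C(M,N,n,p)$ with the following property. For every problem \eqref{eq:constr}, every $\cB$ and $\eta$, and every $t>0$, there is a function $\Lambda_t\geq0$ with $\E\Lambda_t\leq C$ such that
\begin{equation}\label{eq:matched}
\|F(m)-F(m^*)\|\leq\Lambda_t(d)\,t/\rho
\end{equation}
whenever $d\in\cB$, $\Delta\epsilon+\eta^2/\tl\leq t$, $m$ is a final iterate, and $m^*$ is a stationary point of $\phi$ with
\begin{equation}\label{eq:values}
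|\phi_\lambda(m)-\phi(m^*)|\leq t .
\end{equation}
The function $(t,d)\mapsto\Lambda_t(d)$ is semialgebraic.
\end{theorem}

\begin{proof}
Collect in one vector $a$ the coefficients of $A$, the entries of $P$ and $q$, the bounds that define $\cC$, and the numbers $\eta$ and $t$. By (S1), the vectors $a$ that describe a valid problem form a semialgebraic set, and $s$, $\Delta$ and $f$ depend semialgebraically on $a$.

Let $X(a,d)$ be the set of triples $(m,\mu,m^*)\in\cC\times[0,t/\eta^2]\times\cC$ such that
\begin{itemize}
\item $m$ is $(t/\Delta)$-stationary for $f(\cdot,\mu,d)$, and $f(m,\mu,d)\leq\frac12\eta^2$;
\item $m^*$ is stationary for $f(\cdot,0,d)$, and $|f(m,\mu,d)-f(m^*,0,d)|\leq t$.
\end{itemize}
This set is compact, and it contains every triple that occurs in the theorem. Let $\omega(a,d)$ be the maximum of $\|F(m)-F(m^*)\|$ over $X(a,d)$, with $\omega=0$ if the set is empty. Then $\Lambda_t=\rho\,\omega/t$ is semialgebraic and satisfies \eqref{eq:matched}. It remains to bound its mean.

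By (S1) and (S2) we can select a maximizing triple $(m,\mu,m^*)$ as a semialgebraic function of $(a,d)$. Where $X(a,d)$ is empty we take $\mu=0$ and $m=m^*=m_c$, the centre of $\cC$. Define
\[
g(a,d)=f\big(m(a,d),\mu(a,d),d\big)-f\big(m^*(a,d),0,d\big).
\]
For all $d$ we then have
\begin{equation}\label{eq:sup}
|g|\leq t,\qquad \|m-m_c\|\leq\Delta,\qquad 0\leq\mu\leq t/\eta^2 .
\end{equation}
Extend $g$, $m-m_c$ and $\mu$ by zero to invalid $a$. These three maps are chosen once for all problems of the given format, so their constants in Lemma \ref{lem:variation} depend only on $(M,N,n,p)$.

Now fix $a$. By (S3) the selections are differentiable at almost every $d$. Take such a $d$ with $X(a,d)\neq\emptyset$, and let $\partial_w$ denote the derivative along a unit vector $w\in\R^n$. Let $r$ and $e$ belong to $(m,\mu,d)$, and let $r^*=d-F(m^*)$. The chain rule and \eqref{eq:deriv} give
\[
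\partial_wg=\ip{e-r^*}{w}+\ip{\nabla_mf(m,\mu,d)}{\partial_wm}
+\partial_\mu f(m,\mu,d)\,\partial_w\mu-\ip{\nabla\phi(m^*)}{\partial_wm^*}.
\]
Insert $m'=m(a,d\pm hw)\in\cC$ in \eqref{eq:stat}, divide by $h$ and let $h\downarrow0$. This shows that the second term has modulus at most $(t/\Delta)\|\partial_wm\|$. The same argument shows that the last term vanishes. Since $|\partial_\mu f|\leq f\leq\frac12\eta^2$, we obtain
\[
\|e-r^*\|\leq\|\partial_dg\|+\frac t\Delta\,\|\partial_dm\|+\frac{\eta^2}2\,\|\partial_d\mu\| .
\]
By Lemma \ref{lem:variation} and \eqref{eq:sup}, the right-hand side has mean at most $C't/\rho$ with $C'=C'(M,N,n,p)$. Finally, $\omega=\|r-r^*\|$, and \eqref{eq:deriv} gives $\|r-e\|\leq\mu\eta\leq t/\eta\leq t/\rho$. Hence $\E\omega\leq(C'+1)t/\rho$.
\end{proof}

To use the theorem we need a stationary point that satisfies \eqref{eq:values}. Call a final iterate $m$ \emph{settled} if no path in $\cC$ that starts at $m$, and on which $\phi_\lambda\leq(1+\mu)\phi_\lambda(m)$, reaches a value below $\phi_\lambda(m)-\Delta\epsilon$. A local minimizer is settled if every path to a lower value first raises the objective by more than the fraction $1/\tl$.

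\begin{lemma}\label{lem:settled}
Let $\epsilon\geq0$ and $\lambda>0$ be arbitrary, let $t=\Delta\epsilon+\eta^2/\tl$, and let $m$ be a final iterate.
\begin{enumerate}
\item[(i)] If $\phi_\lambda(m)\leq\min_\cC\phi_\lambda+\Delta\epsilon$, then \eqref{eq:values} holds for every global minimizer $m^*$ of $\phi$.
\item[(ii)] If $m$ is settled, then \eqref{eq:values} holds for some local minimizer $m^*$ of $\phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (ii), let $m^*$ minimize $\phi$ over the connected component of $\{m'\in\cC:\phi(m')\leq\phi(m)\}$ that contains $m$. There are finitely many components and they are compact, so $m^*$ is a local minimizer on $\cC$. A path in the component joins $m$ to $m^*$. On this path $\phi_\lambda\leq\phi\leq(1+\mu)\phi_\lambda(m)$ by \eqref{eq:sandwich}. In both cases we therefore have
\[
\phi_\lambda(m)-\Delta\epsilon\leq\phi_\lambda(m^*)\leq\phi(m^*)\leq\phi(m)\leq\phi_\lambda(m)+\tfrac12\mu\eta^2 .\qedhere
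\]
\end{proof}

For these iterates \eqref{eq:matched} holds with no restriction on $\epsilon$ or $\lambda$. We now turn to arbitrary final iterates, saddle points included, and compare them with the \emph{nearest} stationary point.

\begin{theorem}\label{thm:main}
There is a constant $C=C(M,N,n,p)$ with the following property. For every problem \eqref{eq:constr} and every $\cB$ and $\eta$, there are functions $\Lambda$ and $t_0$ on $\cB$ with $\E\Lambda\leq C$ and $t_0>0$ almost everywhere, such that
\begin{equation}\label{eq:main}
\|F(m)-F(m^*)\|\leq\frac{\Lambda(d)}{\rho}\Big(\Delta\epsilon+\frac{\eta^2}{\tl}\Big)
\end{equation}
whenever $\Delta\epsilon+\eta^2/\tl\leq t_0(d)$, $m$ is a final iterate, and $m^*$ is a stationary point of $\phi$ nearest to $m$.
\end{theorem}

\begin{proof}
Fix $d$ and put $t=\Delta\epsilon+\eta^2\mu$. We first show that \eqref{eq:values} holds when $t$ is small. The constants in this step may depend on the problem and on $d$.

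Since $f$ is smooth, $\|\nabla\phi_\lambda-\nabla\phi\|=O(\mu)$ uniformly on $\cC$. Every final iterate is therefore $\gamma$-stationary for $\phi$ with $\gamma=O(t)$. The set $Z$ of stationary points of $\phi$ is compact and nonempty. By compactness of $\cC$, the largest distance from a $\gamma$-stationary point to $Z$ tends to zero with $\gamma$.

Cover $Z$ by finitely many open neighbourhoods as in (S4). For small $t$, the points $m$ and $m^*$ lie in a common one, say that of $\bar m$. Applying (S4) to $m^*$ with $\gamma=0$ gives $\phi(m^*)=\phi(\bar m)$. Applying it to $m$ gives $|\phi(m)-\phi(m^*)|=O(t^\beta)$ with $\beta>1$, uniformly over the final iterates. This is at most $t/2$ for small $t$. By \eqref{eq:sandwich} we also have $|\phi_\lambda(m)-\phi(m)|\leq\frac12\mu\eta^2\leq t/2$, and \eqref{eq:values} follows.

Next, $t\mapsto\Lambda_t(d)$ is semialgebraic, so by (S3) it has a limit in $[0,\infty]$ as $t\downarrow0$. Put $\Lambda=1+\lim_{t\downarrow0}\Lambda_t$. By Fatou's lemma, $\E\Lambda$ exceeds the constant of Theorem \ref{thm:matched} by at most one. In particular $\Lambda(d)$ is finite for almost every $d$. For such $d$ we have $\Lambda_t(d)\leq\Lambda(d)$ for all small $t$, and \eqref{eq:matched} gives \eqref{eq:main}.
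\end{proof}

\begin{remark}
For $\eta=\rho$ the bound \eqref{eq:main} is \eqref{eq:new}. The stationary points need not be isolated, and $F'$ may have any rank. The ball $\cB$ is arbitrary and $\eta$ may be large. Hence the rate $O(\epsilon+\lambda^{-1})$ holds for almost every $d\in\R^n$ and for all $\epsilon$-stationary points of $\phi_\lambda$.
\end{remark}

\subsection{Explicit constants}
For global minimizers a different argument gives explicit constants under weaker assumptions. In this subsection $\cC$ is any compact metric space, and $F$ and $\Sigma$ are merely continuous. Both the parameter and the state may be infinite-dimensional. We assume that
\begin{equation}\label{eq:fit}
\min_{m\in\cC}\|F(m)-d\|\leq\eta\quad\text{for all }d\in\cB,
\qquad\text{and we put}\quad \nu=n\eta/\rho .
\end{equation}
In the standard case this assumption holds and $\nu=n$.

Let $\chi(d)$ be the least $x\geq1$ for which some global minimizer $m^*$ of $\phi$ satisfies
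\begin{equation}\label{eq:growth}
\|F(m)-F(m^*)\|^2\leq2x\,\big(\phi(m)-\phi(m^*)\big)\qquad\text{for all }m\in\cC,
\end{equation}
and let $\chi(d)=\infty$ if there is none. The sublevel sets of $\chi$ are closed. If $\chi(d)$ is finite, all global minimizers predict the same data, so \eqref{eq:growth} holds for each of them. When $F(\cC)$ is convex, $\chi=1$. The next lemma shows that for most data, an arbitrary problem loses only a factor of order $\nu$.

\begin{lemma}\label{lem:growth}
For every $x>0$ we have $\PP(\chi>x)\leq2\nu/x$.
\end{lemma}

\begin{proof}
We may assume that $t=1/x<1/(2\nu)$. Let $\cB'$ be the closed ball concentric with $\cB$ of radius $\rho-t\eta>0$. Let $G$ be the compact set of all points
\[
d=(1-t)z+ty,\qquad z\in\cB',\quad y\text{ a point of }F(\cC)\text{ nearest to }z .
\]
By \eqref{eq:fit} we have $\|d-z\|\leq t\eta$, so $G\subset\cB$. The expression $\|y'-d\|^2-\|y-d\|^2$ is affine in $d$. For $y'\in F(\cC)$ this gives
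\[
\|y'-d\|^2-\|y-d\|^2=(1-t)\big(\|y'-z\|^2-\|y-z\|^2\big)+t\|y'-y\|^2\geq t\|y'-y\|^2 .
\]
Thus $\chi\leq x$ on $G$.

For two pairs $(z_1,y_1)$ and $(z_2,y_2)$, adding the two nearest-point inequalities gives $\ip{y_1-y_2}{z_1-z_2}\geq0$. It follows that $\|d_1-d_2\|\geq(1-t)\|z_1-z_2\|$. So $d\mapsto z$ is a well-defined map from $G$ onto $\cB'$ with Lipschitz constant $(1-t)^{-1}$. Comparing volumes, we find
\[
\PP(G)\geq(1-t)^n(1-t\eta/\rho)^n\geq1-2\nu t .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:explicit}
Assume \eqref{eq:fit}, and let $\tl\geq1$ and $\tau\geq0$. Let $m^*$ be a global minimizer of $\phi$, and let $m$ satisfy $\phi_\lambda(m)\leq\min_\cC\phi_\lambda+\tau$. Then
\begin{equation}\label{eq:half}
\|F(m)-F(m^*)\|\leq\chi(d)^{1/2}\big(4\tau+\eta^2/\tl\big)^{1/2},
\qquad \E\,\chi^{1/2}\leq3\sqrt\nu .
\end{equation}
Suppose in addition that $\tau\leq\frac12\eta^2$ and that
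\begin{equation}\label{eq:lip}
\|\Sigma(m_1)-\Sigma(m_2)\|\leq b\,\|F(m_1)-F(m_2)\|\qquad\text{for all }m_1,m_2\in\cC .
\end{equation}
Then, whenever $\chi(d)$ is finite,
\begin{equation}\label{eq:one}
\|F(m)-F(m^*)\|\leq\sqrt{2\chi(d)\tau}+\chi(d)\,(3+b\eta)\,\eta/\tl .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:sandwich}, $\phi(m)\leq(1+\mu)(\phi(m^*)+\tau)$. Since $\phi(m^*)\leq\frac12\eta^2$ and $\mu\leq1$, this gives $\phi(m)-\phi(m^*)\leq\frac12\mu\eta^2+2\tau$. The first inequality in \eqref{eq:half} now follows from \eqref{eq:growth}. For the second, Lemma \ref{lem:growth} gives
\[
\E\,\chi^{1/2}\leq\int_0^\infty\min\{1,2\nu/y^2\}\,dy=2\sqrt{2\nu}.
\]

For \eqref{eq:one}, put $Y=\|F(m)-F(m^*)\|$ and $\psi=\phi-\phi_\lambda=\frac12r^T(I-W)r$. Mark quantities at $m^*$ with a star. We have $\|r^*\|\leq\eta$, and the first line of the proof gives $\|r\|\leq2\eta$. Moreover $\|I-W\|\leq\mu$, and $W^*-W=\mu W(\Sigma-\Sigma^*)W^*$ has norm at most $\mu bY$. Therefore
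\[
\psi(m)-\psi(m^*)=\tfrac12(r-r^*)^T(I-W)(r+r^*)+\tfrac12r^{*T}(W^*-W)r^*
\leq\tfrac12\mu\eta(3+b\eta)Y .
\]
Since $\phi(m)-\phi(m^*)\leq\tau+\psi(m)-\psi(m^*)$, inequality \eqref{eq:growth} gives $Y^2\leq2\chi\tau+\chi\mu\eta(3+b\eta)Y$. This implies \eqref{eq:one}.
\end{proof}

\subsection{Nondegenerate problems}
We return to the assumptions of section \ref{sec:stationary}, and to the situation for which \eqref{eq:old} was derived. As in \cite{vLH}, we scale $\lambda$ locally by putting $\tl_*=\lambda/\|S(m^*)\|^2$.

\begin{theorem}\label{thm:local}
Fix $A$, $P$, $q$, $\cC$ and positive numbers $\sigma$, $\lambda_0$ and $\theta$. There is $\varrho>0$ such that the following holds for all $d$ and all $\lambda\geq\lambda_0$. Let $m^*$ be stationary for $\phi$ with $H\succeq\sigma^2I$, and let $m$ be $\epsilon$-stationary for $\phi_\lambda$ with $\|m-m^*\|+\|F(m)-d\|\leq\varrho$. Then, in the notation of \eqref{eq:old},
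\[
\|m-m^*\|\leq(1+\theta)\Big(\big(1+\tl_*^{-1}\big)\,\kappa(H)\,\widetilde\epsilon
+\tfrac12\,\kappa(H)^{1/2}\,\widetilde\eta/\tl_*\Big).
\]
\end{theorem}

\begin{proof}
Put $\delta=m-m^*$, $\mu_*=1/\tl_*$ and $c=(1+\mu_*)^{-1/2}$. Evaluate $r$ and $W$ at $m^*$, and let $\sigma_*\geq\sigma$ be the least singular value of $J$. The spectrum of $W^{1/2}$ lies in $[c,1]$, so $x=\|W^{1/2}J\delta\|$ satisfies $\|\delta\|\leq x/(c\sigma_*)$. The implied constants below depend only on the problem, $\sigma$ and $\lambda_0$.

The residual is $O(\varrho)$ on the segment from $m^*$ to $m$. Hence on this segment
\[
\nabla^2\phi_\lambda=J^TWJ+O(\varrho),\qquad \nabla^2\phi=H+O(\varrho).
\]
For small $\varrho$ the function $\phi$ is thus convex on the segment. As $m^*$ is stationary, it follows that $\|r\|\leq\|F(m)-d\|$.

Since $\min_\cC\|S\|>0$, we have $\mu=O(\mu_*)$, and so $\nabla\phi_\lambda(m^*)=-J^TWr+O(\mu_*\|r\|^2)$. Taking $m'=m^*$ in \eqref{eq:stat} now gives
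\[
(1-O(\varrho))\,x^2\leq\epsilon\|\delta\|+\ip{r}{WJ\delta}+O(\varrho)\,\mu_*\|r\|\,x .
\]
Stationarity of $m^*$ implies $\ip{r}{J\delta}\leq0$. Therefore
\[
\ip{r}{WJ\delta}\leq\ip{r}{(W-cI)J\delta}\leq\|W^{1/2}-cW^{-1/2}\|\,\|r\|\,x\leq(1-c)\|r\|\,x .
\]
Divide by $x$, and use $\|\delta\|\leq x/(c\sigma_*)$ and $c^{-1}-1\leq\mu_*/2$. We obtain
\[
\|\delta\|\leq(1+O(\varrho))\Big(\frac{\epsilon}{c^2\sigma_*^2}+\frac{\mu_*\|r\|}{2\sigma_*}\Big).
\]
The claim follows because $\epsilon/\sigma_*^2=\kappa(H)\widetilde\epsilon$ and $\|r\|/\sigma_*\leq\kappa(H)^{1/2}\widetilde\eta$.
\end{proof}

\section{Algorithm}\label{sec:algorithm}
The bounds do not depend on how $\phi_\lambda$ is minimized, provided that the iterates stay in $\cC$. They have three consequences for the way the method is run.

\subsection{Choosing $\lambda$}
The a priori choice of $\lambda$ is left open in \cite{vLH}. Consider the standard case and exact global minimizers. Suppose that the two reconstructions should predict the same data to within $\theta\eta$, for all but a fraction $\gamma$ of the noise vectors, where $\theta,\gamma\in(0,1)$. By Lemma \ref{lem:growth} and Theorem \ref{thm:explicit} it suffices to take
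\begin{equation}\label{eq:rule}
\tl\geq\frac{2n}{\gamma\theta^2}\quad\text{in general},\qquad
\tl\geq\frac{2n(3+b\eta)}{\gamma\theta}\quad\text{under \eqref{eq:lip}}.
\end{equation}
The first rule needs only the number of data and a bound on $\|PA^{-1}\|$. Theorem \ref{thm:lower} shows that its dependence on $n$ and $\theta$ is optimal when $\gamma$ and $\theta$ are small.

\subsection{Continuation}
In practice $\lambda$ is often increased gradually. Let $\mu'\mapsto m(\mu')$, $0\leq\mu'\leq\mu$, be a continuous path of stationary points of $f(\cdot,\mu',d)$ that is $C^1$ except at finitely many points. Suppose that $\phi(m(0))\leq\frac12\eta^2$. As in the proof of Theorem \ref{thm:matched}, the derivative of $f$ along the path equals $\partial_\mu f\in[-f,0]$. The value therefore decreases, and by at most $\frac12\mu\eta^2$. So \eqref{eq:matched} applies to the two ends of the path with $t=\eta^2/\tl$. It bounds the change in the predicted data that any further increase of $\lambda$ along the path would eventually produce.

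\subsection{Regularization}
Bounds on $m$ itself need extra information. A conditional stability estimate for $F$ on $\cC$ can be composed directly with the bounds above. Alternatively, a term $\frac\alpha2\|m-m_0\|^2$ can be added to both objectives. This amounts to appending $\sqrt\alpha\,m$ to $F$, $\sqrt\alpha\,m_0$ to $d$, and a zero block to $\Sigma$.

The proofs of Theorems \ref{thm:matched}, \ref{thm:main} and \ref{thm:explicit} are unchanged, with $\alpha$ as one more entry of the vector $a$. The ball $\cB$ now lies in $\R^{n+M}$, so that $m_0$ is perturbed along with $d$, and $\frac12\eta^2$ bounds the regularized objective. Each left-hand side then dominates $\sqrt\alpha\,\|m-m^*\|$. Condition \eqref{eq:lip} holds automatically, with $b$ equal to the Lipschitz constant of $\Sigma$ divided by $\sqrt\alpha$.

\section{Case studies}\label{sec:cases}
The first example is a class of ill-posed problems that satisfy \eqref{eq:lip} without regularization. The others show which features of the theorems cannot be removed.

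\subsection{Resistivity with collocated sources and receivers}
In this subsection we use complex notation, with $^\dagger$ for the conjugate transpose. Let every experiment have the matrix
\[
A_0(m)=i\omega I+D(m),\qquad D(m)=D(m)^\dagger,\quad\omega>0,
\]
and the same real sampling matrix $P_0$. Let the sources be the columns of $P_0^T$. This describes time-harmonic diffusion in any space dimension, with receivers anywhere, for instance on the boundary only. The resistivity example of \cite{vLH} takes this form after symmetric scaling with its mass matrix.

The data form the matrix $F=P_0A_0^{-1}P_0^T$, measured in the Frobenius norm. From $A_0-A_0^\dagger=2i\omega I$ we get
\[
(P_0A_0^{-1})(P_0A_0^{-1})^\dagger=\frac{F^\dagger-F}{2i\omega}.
\]
Related identities between the Gram matrix and the data are used in \cite{vLY}. The matrix $s^2\Sigma$ is block diagonal with this block, so \eqref{eq:lip} holds with $b=1/(\omega s^2)$. Since $\omega s^2=\max_\cC\frac12\|F-F^\dagger\|$, the product $b\eta$ is a relative noise level.

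Suppose that $b\eta\leq1$ and $\tl\geq1$. In the standard case, \eqref{eq:one} shows that global minimizers satisfy
\[
\|F(m)-F(m^*)\|\leq\frac{8n}{\gamma}\,\frac{\eta}{\tl}
\]
for all but a fraction $\gamma$ of the noise vectors. The factor $8n/\gamma$ is independent of the grid, the number of parameters and the contrast.

\subsection{Problems with one parameter}\label{sec:scalar}
Any smooth map $F:\cC\to\R^n$ is the forward map of a problem \eqref{eq:constr}. Given a smooth function $a(m)>0$ and a number $T>0$, take
\begin{equation}\label{eq:realize}
A(m)=\begin{pmatrix}T&0\\-a(m)F(m)&a(m)I\end{pmatrix},\qquad
q=\begin{pmatrix}T\\0\end{pmatrix},\qquad P=\begin{pmatrix}0&I\end{pmatrix}.
\end{equation}
Then $PA^{-1}q=F$ and $SS^T=a^{-2}I+T^{-2}FF^T$. In the next four examples $\cC=[-1,1]$ and $T=1$.

\medskip\noindent\textbf{The parameter can converge slowly.}
Let $F=m^{2j}$ with $j\geq1$, let $a=2-m$, and let $d<0$. The only stationary point of $\phi$ is $m^*=0$. Put $h=(2-m)^{-2}+m^{4j}$, so that $h'(0)=\frac14$. As $\lambda\to\infty$, the minimizers of $\phi_\lambda$ tend to $0$ and solve
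\[
\frac{4jm^{2j-1}}{m^{2j}-d}=\frac{h'(m)}{\lambda+h(m)} .
\]
Hence $m\sim(|d|/(16j\lambda))^{1/(2j-1)}$, for every $d<0$.

\medskip\noindent\textbf{Some data must be excluded.}
In the same example take $d=0$. A small $m\neq0$ is $\epsilon$-stationary for $\phi_\lambda$ with $\epsilon=\lambda^{-1}$ of order $|m|^{4j-1}$. Its distance $m^{2j}$ to $F(m^*)$ is not $O(\epsilon+\lambda^{-1})$.

\medskip\noindent\textbf{The threshold $t_0$ cannot be uniform.}
Let $F=m^3+\zeta m$ with $\zeta>0$, let $a=1$, and let $\frac12\leq d\leq1$. The only stationary point of $\phi$ has $F(m^*)=d$. The point $m=0$ is $\zeta$-stationary for every $\phi_\lambda$, and $\zeta$ can be arbitrarily small. Since $\kappa(H)=1$ here, \eqref{eq:old} needs a threshold as well.

\medskip\noindent\textbf{The rate $\lambda^{-1}$ is attained.}
Let $F=(m,0)$, $a=2-m$, $|d_1|<1$ and $d_2\neq0$. Then $m^*=d_1$. Expanding the equation $\phi_\lambda'(m)=0$ gives $m-m^*\sim d_2^2\,(2-d_1)^{-3}\lambda^{-1}$.

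\subsection{A worst case for the explicit bound}
We finally show that \eqref{eq:half} has the right dependence on both $n$ and $\tl$. The example has many parameter values that fit the data almost equally well, and the penalty favours half of them.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $n\geq3$ and $\tl\geq1$ there is a problem with $\cC=[0,1]$ and smooth $A$ such that, in the standard case with $\eta=1$ and with probability at least $c$, all global minimizers $m$ of $\phi_\lambda$ and $m^*$ of $\phi$ satisfy
\[
\|F(m)-F(m^*)\|\geq c\,\min\big\{1,(n/\tl)^{1/2}\big\}.
\]
\end{theorem}

\begin{proof}
Let $\cB$ be the unit ball and let $k=\lfloor(n-1)/2\rfloor\geq n/4$. Split $d=(d',d'',d''')\in\R^k\times\R^{n-k-1}\times\R$, and put $h=\frac1{20}\min\{1,\sqrt{k\mu}\}$.

Take a homogeneous Poisson process in $\R^k$ with one expected point in each ball of radius $h$. Mark its points independently with $1$ or $2$, with equal probability. Keep the finitely many points of norm at most $2$, and add the origin with mark $2$. Let $F:[0,1]\to\R^n$ be a smooth curve that runs once through the segment $\{y\}\times\{0\}\times[-5,5]$ for each of these points $y$, and otherwise stays outside the ball of radius $4$. Let $a:[0,1]\to[1,2]$ be smooth and equal to the mark on each segment. Define the problem by \eqref{eq:realize}. Since $0\in F(\cC)$, we are in the standard case.

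If the mark $1$ occurs, then $s\to1$ as $T\to\infty$. With $\tl$ held fixed, $\phi_\lambda$ then converges uniformly to
\[
\bar\phi(m)=\frac{\|F(m)-d\|^2}{2(1+\mu/a(m)^2)} .
\]
For $d\in\cB$, both $\phi$ and $\bar\phi$ have minimum at most $\frac12$ and are at least $\frac94$ off the segments. The squared distance from $d$ to the segment through $y$ is $\|y-d'\|^2+\|d''\|^2$.

Consider the $d\in\cB$ with $\|d'\|\geq\frac1{10}$ and $\|d''\|\geq\frac1{10}$. Their probability is positive for each $n$. It tends to $1$ as $n\to\infty$, because both norms converge in probability to $2^{-1/2}$. It is therefore at least an absolute constant $c_0>0$.

Fix such a $d$. Let $y_1$ and $y_2$ be the two Poisson points nearest to $d'$, at distances $R_1<R_2$. The numbers $(R_i/h)^k$ are the first two arrival times of a Poisson process of unit rate. The directions of $y_i-d'$ are uniform, and the distances, directions and marks are independent. So with probability at least
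\[
c_1=\tfrac18\,e^{-1/2}\big(1-\tfrac32e^{-1/2}\big)>0
\]
the following three events occur together:
\[
\tfrac12\leq(R_1/h)^k<(R_2/h)^k\leq1;\qquad
y_1,y_2\text{ have marks }2,1;\qquad
\ip{y_1-d'}{y_2-d'}\leq0 .
\]
Suppose that they do. Then $\|y_1-y_2\|\geq R_2\geq h/2$. The origin is further than $h$ from $d'$, so $\phi$ is minimized only on the segment through $y_1$. Moreover,
\[
R_2^2-R_1^2\leq h^2\big(1-2^{-2/k}\big)\leq\frac{1.4\,h^2}{k}\leq0.0035\,\mu<0.6\,\mu\|d''\|^2,
\qquad
\frac{1+\mu}{1+\mu/4}\geq1+0.6\,\mu .
\]
It follows that
\[
\frac{R_2^2+\|d''\|^2}{1+\mu}<\frac{R_1^2+\|d''\|^2}{1+\mu/4}.
\]
Almost surely $y_1$ and $y_2$ are the unique nearest points with their respective marks. Hence $\bar\phi$ is minimized only on the segment through $y_2$.

By Fubini's theorem there is a realization of the marked process for which this happens on a set of data of probability at least $c_0c_1$. For each $d$ in that set, the minimizers of $\phi_\lambda$ converge to the minimizer of $\bar\phi$ as $T\to\infty$. For large enough $T$ we therefore have $\|F(m)-F(m^*)\|\geq h/4$ with probability at least $c_0c_1/2$. Since $h\geq\frac1{40}\min\{1,\sqrt{n\mu}\}$, the theorem follows.
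\end{proof}

\section{Discussion}\label{sec:discussion}
The results leave several questions open.

We have not estimated the constant $C(M,N,n,p)$. It comes from general finiteness theorems and may be very large. The content of Theorems \ref{thm:matched} and \ref{thm:main} is the rate and its uniformity over all problems of a given format. Theorem \ref{thm:explicit} has explicit constants, but it concerns near-global minimizers, which a local method need not find. An explicit version of Theorem \ref{thm:matched} would combine the two advantages.

The bounds on $m$ are part of the mechanism. They limit how far the poorly determined components can move as the data vary, and this is why $\Delta$ multiplies the tolerance. The threshold $t_0$ in Theorem \ref{thm:main} does depend on the problem. Section \ref{sec:scalar} shows that this is unavoidable for arbitrary final iterates, and Lemma \ref{lem:settled} removes the threshold for settled ones.

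Finally, our results describe how well the penalty method reproduces the constrained one. They do not address whether a small $\lambda$ makes the objective easier to minimize. On that question we refer to \cite{vLY} for a positive result and to \cite{Symes} for a negative one.

\section{Conclusions}\label{sec:conclusions}
Measured in the predicted data, the error of the penalty method is $O(\epsilon+\lambda^{-1})$ for almost all data, however degenerate the inverse problem is. The mean of the constant is bounded in terms of the format of the discretization alone. For global minimizers of arbitrary problems and $\tl\geq n$, the worst-case mean error is of order $\eta(n/\tl)^{1/2}$. This gives an a priori rule for $\lambda$ that does not involve the conditioning. When the Gauss-Newton Hessian is invertible and the residual is small, the bias in the parameter grows at most with the square root of its condition number.

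\end{document}
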